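# A Sharp Computational Threshold at Condition Number Two for $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well conditioned a $k$-means instance must be for a near-optimal clustering to be refined efficiently into the exact optimum. The condition number $\kappa$ compares the excess $k$-means loss with the loss on a noiseless copy of the data, and it does not require separated clusters. If $\kappa<2$, Lloyd's algorithm reaches the exact global optimum from any sufficiently near-optimal start in $O(\log n)$ iterations, in every dimension. Under the bipartite planted clique conjecture, no polynomial-time algorithm achieves this for all instances with $\kappa\le\kappa_0$, for any fixed $\kappa_0>2$. The lower bound holds with two balanced clusters, a diverging separation ratio, and a starting solution within a factor $1+n^{-1/2}$ of the optimum. Lloyd's algorithm therefore attains the best threshold available to any efficient method. We also give a checkable margin condition that implies $\kappa<2$, and show that samples from overlapping mixtures can satisfy this bound.

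## 1. Introduction

### 1.1. The gap between near-optimal and optimal clustering

Li and Cao [16] argue that the reliability of prototype clustering is governed by a condition number of the instance. When that number is small, a nearly optimal objective value forces a nearly correct partition. Their condition number requires the clusters to lie in disjoint balls, and they propose extending the theory to overlapping clusters. The algorithm enters their analysis only through the optimality gap that it delivers.

In numerical analysis, conditioning also decides whether an approximate solution can be refined cheaply into an exact one. This second role matters for $k$-means. Exact minimization is NP-hard already for two clusters [2], and approximation schemes pay exponentially for accuracy [13]. Yet the exact minimizer is the estimator described by classical statistical theory [19]. We therefore ask:

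*How well conditioned must a clustering instance be for a near-optimal solution to lead, in polynomial time, to the optimal partition?*

### 1.2. Our contribution: A phase transition at condition number two

The answer is a universal constant. It has four parts.

*1. A condition number without separation.* Let $F(\theta)$ be the $k$-means loss of a tuple of prototypes $\theta$. Let $F_0(\theta)$ be the same loss after each observation is replaced by the centroid of its optimal cluster. We define $\kappa$ as the best constant in
$$
F_0(\theta)/\kappa\;\le\;F(\theta)-\mathsf{OPT}_n\;\le\;F_0(\theta)\qquad\text{for all }\theta .
$$

*2. Exact recovery below two.* If $\kappa<2$, Lloyd's algorithm contracts toward the global optimum from every sufficiently near-optimal start. It reaches the optimal partition in $O((\log n)/(2-\kappa))$ iterations (Theorem 3.3). Standard approximation algorithms supply the start whenever $k$ is fixed and $k$ clusters fit a constant factor better than $k-1$ (Corollary 3.4).

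*3. Hardness above two.* For each fixed $\kappa_0>2$, the same task on instances with $\kappa\le\kappa_0$ is as hard as detecting a planted biclique (Theorem 3.6). This is the main technical result. It applies to all polynomial-time methods, including convex relaxations and local search with larger moves.

*4. Geometry.* A thin margin profile, together with a small within-cluster loss, certifies global optimality and $\kappa<2$ from the data (Proposition 4.1). For overlapping mixtures, a separation that does not grow with $n$ suffices with probability close to one (Proposition 4.2).

### 1.3. Related work

One line of research relates objective values to partitions. Besides [16], it includes approximation stability [5] and the separation ratio of Ostrovsky et al. [18]. Awasthi, Blum and Sheffet [4] obtain an approximation scheme whenever that ratio is bounded away from one. Our lower bound shows that even a diverging ratio does not make exact optimization tractable.

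A second line studies quadratic growth of the $k$-means risk. It underlies Pollard's central limit theorem [19], and Levrard [14, 15] derives it from a margin condition. Our $\kappa$ is a normalized, finite-sample version of Levrard's growth constant, and Proposition 4.1 adapts his argument. Convergence of Lloyd's algorithm is known under proximity conditions [12], for sub-Gaussian mixtures [17], and under a local Lipschitz condition on the assignment map [20]. Levrard [15] bounds the distance between its output and the empirical optimum. These sufficient conditions do not come with a matching computational lower bound.

A third line concerns exact algorithms for perturbation-resilient instances. Factor-two resilience suffices for center-based objectives [3], and this is tight for $k$-center [6]. That factor measures distortion of distances and is unrelated to ours. For Euclidean $k$-means, Friggstad, Khodamoradi and Salavatipour [11] prove conditional hardness at some small constant level of resilience.

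Finally, our reduction follows the use of planted cliques for sparse principal components by Berthet and Rigollet [7]. We take the bipartite conjecture from Brennan and Bresler [10], who also use centered incidence matrices of finite geometries in reductions. We exploit the logarithmic gap between the top eigenvalue of a quadratic form and its normalized values on indicator vectors, which is familiar from [8, 9]. The new step is to superpose incidence matrices at many scales, in such a way that the resulting clustering instance has condition number arbitrarily close to two.

### 1.4. Organization

Section 2 defines the condition number. Section 3 establishes the two sides of the threshold. Section 4 gives examples and a diagnostic, and Section 5 discusses the scope of the results. Appendix A contains the reduction, and Appendix B treats random samples.

## 2. Framework and geometric setup

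### 2.1. Notation

The data are $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed, and $k\ge2$. For a partition $\mathcal C=\{C_1,\dots,C_k\}$ of $[n]$ and prototypes $\theta=(\theta_1,\dots,\theta_k)$, put
$$
\mathcal L_n(\mathcal C,\theta)=\sum_j\sum_{i\in C_j}\|x_i-\theta_j\|^2,\qquad
F(\theta)=\min_{\mathcal C}\mathcal L_n(\mathcal C,\theta),\qquad
\mathsf{OPT}_n=\min_\theta F(\theta).
$$
A solution has *gap* $\delta$ if its loss is at most $(1+\delta)\mathsf{OPT}_n$. A Lloyd iteration assigns every point to a nearest prototype, breaking ties arbitrarily, and then moves each prototype to the centroid of its points.

### 2.2. Benchmark geometry

A *benchmark* is a partition $\mathcal C^*$ into nonempty clusters with distinct centroids $\theta_1^*,\dots,\theta_k^*$. Write $n_j=|C_j^*|$ and $\Delta_{jl}=\|\theta_j^*-\theta_l^*\|$. The within-cluster loss, the separation scale and the noiseless objective are
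$$
W=\mathcal L_n(\mathcal C^*,\theta^*),\qquad
\Gamma=\min_{j\ne l}n_j\Delta_{jl}^2,\qquad
F_0(\theta)=\sum_j n_j\min_l\|\theta_j^*-\theta_l\|^2 .
$$
Displacements of prototypes are measured by $\langle u,v\rangle_*=\sum_jn_j\langle u_j,v_j\rangle$ and the associated norm. Thus $\mathcal L_n(\mathcal C^*,\theta^*+u)=W+\|u\|_*^2$.

**Lemma 2.1 (Comparison with the noiseless objective).** *For every benchmark and every $\theta$:*

(a) *$F(\theta)-W\le F_0(\theta)$.*

(b) *$\sqrt{F_0(\theta)}\le\sqrt{F(\theta)}+\sqrt W$. Hence $F-W\ge F_0-2\sqrt{WF_0}$ wherever $F_0\ge W$.*

(c) *If $\|u\|_*^2\le\Gamma/4$, then $F_0(\theta^*+u)=\|u\|_*^2$. Conversely, if $F_0(\theta)<\Gamma/4$, then after relabeling $\theta=\theta^*+u$ with $\|u\|_*^2=F_0(\theta)$.*

*Proof.* For (a), assign all of $C_j^*$ to the prototype nearest to $\theta_j^*$. Part (b) is Minkowski's inequality, because distance to the set of prototypes is 1-Lipschitz.

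In (c), the first hypothesis gives $\|u_j\|,\|u_l\|\le\Delta_{jl}/2$ for all $j\ne l$. So $\theta_j^*+u_j$ is a nearest prototype to $\theta_j^*$. The second hypothesis puts a prototype at distance less than $\min_{l\neq j}\Delta_{jl}/2$ from each $\theta_j^*$, and these $k$ prototypes must be distinct. ∎

### 2.3. Condition number

**Definition 2.2.** The *condition number* $\kappa$ of a benchmark is the smallest number such that
$$
F(\theta)-W\ge F_0(\theta)/\kappa\qquad\text{for all }\theta, \tag{1}
$$
among numbers in $[1,\infty)$. We set $\kappa=\infty$ if there is none, and write $\rho=1-1/\kappa$.

If $\kappa$ is finite, then $W=\mathsf{OPT}_n$ and $\theta^*$ is the only minimizer of $F$ up to order. Lemma 3.1 below shows that $\mathcal C^*$ is then the only optimal partition. We may therefore call $\kappa$ the condition number of the data.

For a partition $\mathcal C$, define its gain over the benchmark by
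$$
\Phi_{\mathcal C}(v)=\mathcal L_n(\mathcal C^*,\theta^*+v)-\mathcal L_n(\mathcal C,\theta^*+v).
$$
By (1) and Lemma 2.1(c), every partition satisfies
$$
\Phi_{\mathcal C}(v)\le\rho\|v\|_*^2\qquad\text{whenever }\|v\|_*^2\le\Gamma/4. \tag{2}
$$

## 3. Main results

### 3.1. Exact recovery below the threshold

In the next two lemmas, $\kappa<\infty$ and $\|u\|_*\le R\le\sqrt\Gamma/8$. The partition $\mathcal C$ is a nearest-prototype partition for $\theta=\theta^*+u$. The proofs assume $R>0$, and the case $R=0$ follows by taking a limit.

**Lemma 3.1 (Transfers between clusters).** *For $j\ne l$, let $t_{jl}=|C_j^*\cap C_l|$. Then*
$$
t_{jl}\le 8\rho\min\{n_j,n_l\}\frac R{\sqrt\Gamma},\qquad
\sum_{j\ne l}t_{jl}\Delta_{jl}^2\le16W .
$$
*Consequently $\bigl||C_j|-n_j\bigr|\le\beta n_j$ for every $j$, where $\beta=\min\{8\rho kR/\sqrt\Gamma,\;16W/\Gamma\}$.*

*Proof.* Write $T=C_j^*\cap C_l$ and $\Delta=\Delta_{jl}$, and note that $\|u_j\|,\|u_l\|\le\Delta/8$. Let $\mathcal C'$ be obtained from $\mathcal C^*$ by moving only $T$ to cluster $l$. Then $\Phi_{\mathcal C'}(u)\ge0$. We perturb $u$ in two ways.

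First, move $\theta_l$ by $h=R/\sqrt{n_l}\le\Delta/8$ in the direction $e=(\theta_j^*-\theta_l^*)/\Delta$. Points of $T$ are at least as close to $\theta_j^*$ as to $\theta_l^*$, so $\langle x_i-\theta_l,e\rangle\ge3\Delta/8$. The gain of each such point increases by $2h\langle x_i-\theta_l,e\rangle-h^2\ge h\Delta/2$.

Alternatively, move $\theta_j$ by $h=R/\sqrt{n_j}$ directly away from $\theta_l$. Points of $T$ are at least as close to $\theta_l$ as to $\theta_j$. So each gain increases by at least $h\|\theta_j-\theta_l\|\ge h\Delta/2$.

In both cases the new displacement has norm at most $2R$, and (2) gives $t_{jl}h\Delta/2\le4\rho R^2$. The first bound follows because $\Gamma\le\min\{n_j,n_l\}\Delta^2$.

For $i\in T$ we also have $\|x_i-\theta_j\|\ge\|\theta_j-\theta_l\|/2\ge3\Delta/8$. Hence $\|x_i-\theta_j^*\|\ge\Delta/4$, which proves the second bound. The two bounds show that at most $\beta n_j$ points enter cluster $j$ and at most $\beta n_j$ leave it. ∎

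**Lemma 3.2 (One Lloyd iteration).** *Suppose $\beta<1$, and let $\theta^*+u^+$ be the centroids of $\mathcal C$. Then*
$$
\|u^+\|_*\le\frac{2\rho+5\beta/2}{1-\beta}\,R .
$$

*Proof.* Put $g_j=|C_j|u_j^+/n_j$. Expanding the squares gives
$$
\Phi_{\mathcal C}(v)=\Phi_{\mathcal C}(0)+2\langle g,v\rangle_*-\sum_j(|C_j|-n_j)\|v_j\|^2 .
$$
Since $\Phi_{\mathcal C}(u)\ge0$, inequality (2) implies
$$
2\langle g,v-u\rangle_*\le(\rho+\beta)\|v\|_*^2+\beta\|u\|_*^2\qquad\text{for }\|v\|_*\le2R .
$$
If $g\ne0$, take $v=2Rg/\|g\|_*$. The left side is at least $2R\|g\|_*$, and the right side is at most $(4\rho+5\beta)R^2$. Finally, $\|u^+\|_*\le\|g\|_*/(1-\beta)$. ∎

**Theorem 3.3 (Exact recovery).** *Suppose $\kappa<2$, and put $\varepsilon=2/\kappa-1$. Run Lloyd's algorithm from prototypes with gap $\delta$, and assume one of the following:*

(i) *$\delta\,\mathsf{OPT}_n\le\varepsilon^2\Gamma/(40k)^2$;*

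(ii) *$\mathsf{OPT}_n\le\varepsilon\Gamma/112$ and $\delta\,\mathsf{OPT}_n\le\Gamma/128$.*

*Then, after relabeling, the iterates satisfy*
$$
\|\theta^{(t)}-\theta^*\|_*\le R_t:=(1-\varepsilon/2)^t\sqrt{2\delta\,\mathsf{OPT}_n}.
$$
*For every $t\ge(2/\varepsilon)\log n$, the partition induced by $\theta^{(t)}$ is the global optimum $\mathcal C^*$.*

*Proof.* By (1), $F_0(\theta^{(0)})\le R_0^2\le\Gamma/64$. Lemma 2.1(c) gives the bound at $t=0$.

Suppose the bound holds at time $t$, and apply the lemmas with $R=R_t$. Here $2\rho=1-\varepsilon$. Under (i), $R_t\le\varepsilon\sqrt\Gamma/(28k)$. Under (ii), $16W/\Gamma\le\varepsilon/7$. In either case $\beta\le\varepsilon/7$, so the factor in Lemma 3.2 is at most $1-\varepsilon/2$. This completes the induction.

For $t\ge(2/\varepsilon)\log n$ we have $R_t\le\sqrt\Gamma/(8n)$. Lemma 3.1 then gives $t_{jl}<1$ for all $j\ne l$. ∎

Let $\mathsf{OPT}_n^{(k-1)}$ denote the optimal loss with $k-1$ prototypes. The *separation ratio* of [18] is $\mathsf{OPT}_n^{(k-1)}/\mathsf{OPT}_n$.

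**Corollary 3.4 (Exact $k$-means in polynomial time).** *Fix $\kappa_0<2$. Consider data with $\kappa\le\kappa_0$ and $\mathsf{OPT}_n^{(k-1)}\ge(1+\alpha)\mathsf{OPT}_n$.*

(a) *For any fixed $k$ and $\alpha>0$, the optimal partition can be found with probability at least $2/3$ in $O(nd\log n)$ arithmetic operations.*

(b) *If $\alpha$ exceeds a constant depending only on $\kappa_0$, it can be found in polynomial time with both $k$ and $d$ part of the input.*

*Proof.* Deleting one optimal prototype shows that $\mathsf{OPT}_n^{(k-1)}\le\mathsf{OPT}_n+\Gamma$. Hence $\Gamma\ge\alpha\,\mathsf{OPT}_n$.

In (a), a sufficiently small constant gap therefore meets condition (i). For fixed $k$ and $\delta$, the algorithm of [13] attains gap $\delta$ with constant probability in $O(nd)$ operations. In (b), a polynomial-time constant-factor approximation, such as [1], meets condition (ii). ∎

### 3.2. Hardness above the threshold

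We use the following conjecture of Brennan and Bresler [10, Conjecture 2.3].

**Assumption 3.5 (Bipartite planted clique).** *Let $M$ and $d$ be polynomially related, with $s=o(\sqrt M)$ and $r=o(\sqrt d)$. Under the null hypothesis, $X$ is uniform on $\{\pm1\}^{M\times d}$. Under the alternative, a uniformly chosen $s\times r$ submatrix of such a matrix is overwritten with $+1$. No randomized polynomial-time test has both error probabilities tending to zero.*

**Theorem 3.6 (Computational lower bound).** *Suppose Assumption 3.5 holds, and fix $k\ge2$ and $\kappa_0>2$. No randomized polynomial-time algorithm finds the optimal partition with probability at least $2/3$ on every rational instance satisfying*
$$
\kappa\le\kappa_0,\qquad \mathsf{OPT}_n\le n^{-1/6}\Gamma,\qquad \max_j|n_j-n/k|\le\sqrt n . \tag{3}
$$
*This remains true if the algorithm is also given a solution with gap $n^{-1/2}$.*

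*Sketch.* We place heavy point masses at the intended centers and put a few light points near one bisector. The assignment of the light points then minimizes a quadratic function on a hypercube. Keeping $\kappa$ close to two requires one hidden improving direction, with almost no gain available in any other direction.

A planted biclique supplies the hidden direction, but the bulk spectrum of $X$ supplies stronger competing ones. We therefore replace the rows of $X$ by centered sums along the lines of affine planes of $J\asymp\log d$ different orders. The planted signal adds coherently over all $J$ orders. A set of lines of a given total weight can exploit the bulk spectrum at only a bounded number of orders. The resulting factor $J$ suppresses the competitors. Appendix A gives the complete proof. ∎

### 3.3. Interpretation of the threshold

For large $n$, the instances in Theorem 3.6 meet both initialization conditions of Theorem 3.3 for any fixed $\varepsilon$. Their separation ratio diverges, by Lemma 2.1(b) and (c). On the class (3), exact $k$-means is thus tractable for every $\kappa_0<2$ and, under Assumption 3.5, intractable for every $\kappa_0>2$.

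The structural guarantee has no transition at two. Suppose that $\kappa$ is finite and $\kappa\delta\,\mathsf{OPT}_n\le\Gamma/64$. By Lemma 3.1, prototypes with gap $\delta$ misclassify at most a fraction
$$
8\rho k\sqrt{\kappa\delta\,\mathsf{OPT}_n/\Gamma}
$$
of the points, relative to $\mathcal C^*$. Near-optimal solutions are nearly correct on both sides of the threshold. What changes is whether their remaining errors can be removed efficiently.

## 4. Examples and diagnostics

### 4.1. A certificate from the margin profile

Consider any benchmark, such as the output of a heuristic. Let $D$ be the largest distance from a point to its centroid. Let $\Delta_0$ and $\Delta_1$ be the smallest and largest of the $\Delta_{jl}$ with $j\neq l$. Put $n_0=\min_jn_j$ and $K=2D/\Delta_0+5/4$. The signed distance of $i\in C_j^*$ from the nearest bisector is
$$
s_i=\min_{l\ne j}\frac{\|x_i-\theta_l^*\|^2-\|x_i-\theta_j^*\|^2}{2\Delta_{jl}} .
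$$

**Proposition 4.1 (Margin certificate).** *Suppose $0<w\le\Delta_0/2$ and $|\{i:s_i\le t\}|\le\zeta n_0t/\Delta_1$ for $0\le t\le w$. If*
$$
\bar\rho:=\max\Bigl\{\zeta K^2,\;\frac{2K}{w}\sqrt{W/n_0}\Bigr\}<1,
$$
*then the benchmark is globally optimal and $\kappa\le1/(1-\bar\rho)$.*

*Proof.* If $F_0(\theta)\ge n_0w^2/K^2$, Lemma 2.1(b) gives $F(\theta)-W\ge(1-\bar\rho)F_0(\theta)$.

Otherwise, Lemma 2.1(c) gives $\theta=\theta^*+u$ with $F_0(\theta)=\|u\|_*^2$ and $\eta:=\max_j\|u_j\|<w/K$. Moving $i\in C_j^*$ to cluster $l$ gains at most
$$
-2\Delta_{jl}s_i+2D\eta+\eta^2+2(D+\Delta_{jl})\eta\;\le\;2\Delta_1(K\eta-s_i)_+ .
$$
The total gain is therefore at most
$$
2\Delta_1\int_0^{K\eta}|\{i:s_i\le t\}|\,dt\le\zeta K^2n_0\eta^2\le\bar\rho\|u\|_*^2 .
$$
Again $F(\theta)-W\ge(1-\bar\rho)F_0(\theta)$. ∎

Every quantity in $\bar\rho$ is observable. In the separable regime of [16], where $\gamma=\Delta_0-2D>0$, we may take $\zeta=0$ and let $w$ increase to $\gamma/2$. With $c_b=n_0/n$, this gives $\bar\rho\le9D/(\gamma\sqrt{c_b})$. Hence $\kappa<2$ whenever the condition number $(D/\gamma)^2$ of [16] is below $c_b/324$.

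### 4.2. Samples from overlapping clusters

Let $m_\theta(x)\ge0$ be the difference between the two smallest of the numbers $\|x-\theta_j\|^2$.

**Proposition 4.2 (Random data).** *Fix $k$, $c>0$ and $\Delta>0$. There are constants $\sigma_0,C>0$ with the following property. Let the data be i.i.d. from a $k$-component mixture on the unit ball, with weights at least $c$. Suppose component $j$ has mean squared distance at most $\sigma_0^2$ from a point $\theta_j^0$, and that these points are at least $\Delta$ apart. Suppose also that*
$$
\Pr(m_\theta(x_1)\le t)\le\zeta t\quad\text{whenever }0\le t\le\Delta^2/4\text{ and }\max_j\|\theta_j-\theta_j^0\|\le\Delta/8 .
$$
*Then $\liminf_{n\to\infty}\Pr(\kappa\le3/2)\ge1-C\zeta$.*

The proof is in Appendix B. As an example, take spherical Gaussians in a fixed dimension, centered inside the ball and truncated to it. The set $\{m_\theta\le t\}$ lies in $\binom k2$ slabs of width $O(t/\Delta)$ and avoids the $\Delta/8$-neighborhoods of the centers. So $\zeta$ tends to zero with the variance. For every fixed positive variance, the separable regime of [16] fails with probability tending to one.

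### 4.3. A planar example above the threshold

The failure of Lloyd's algorithm above two needs no complexity assumption. Fix a rational $\tau\in(0,1/4]$. Apply Lemma A.1 with $k=2$, $d=1$, $(a_1,a_2)=(2,-2)$ and $(b_1,b_2)=(4\tau,12)$. Its hypothesis holds with $T^*=\{1\}$ and $\lambda=1-2\tau$.

The resulting planar data have $\kappa\le1+1/(1-2\tau)+o(1)$. The partition $\mathcal C_\emptyset$ of that lemma is suboptimal and has vanishing gap. Its centroids lie on the first axis, their bisector lies to the right of the origin, and both light points lie to the left. It is therefore a fixed point of Lloyd's algorithm.

## 5. Discussion

For $k$-means, one condition number controls both the accuracy of near-optimal solutions and the cost of making them exact. Accuracy degrades continuously with $\kappa$, whereas tractability has a threshold at two. Lloyd's algorithm already reaches that threshold.

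The lower bound is conditional. It uses Assumption 3.5 for bicliques whose sides are within a polylogarithmic factor of the square-root thresholds. It also concerns exact optimization: the supplied solution in the hard instances errs on a vanishing fraction of the points. We do not settle the endpoint $\kappa=2$, NP-hardness for every $\kappa_0>2$, or the corresponding thresholds for linear and Huber losses.

## Appendix A. Proofs for Section 3 (hardness above the threshold)

### A.1. From quadratic programs to clustering

Let $a_i\in\mathbb Q^d$ and $b_i\in\mathbb Q_{\ge0}$ be indexed by a finite set $I$, with $\sum_{i\in I}a_i=0$. For $T\subseteq I$, put
$$
a(T)=\sum_{i\in T}a_i,\qquad b(T)=\sum_{i\in T}b_i,\qquad f(T)=2b(T)-\|a(T)\|^2 .
$$
Choose an integer $P\ge\max\{|I|,\sum_i\|a_i\|,\sum_ib_i\}$ and set $N=P^{10}$. Let $e_0=(1,0)\in\mathbb R\times\mathbb R^d$. The clustering instance consists of:

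- $N$ copies of each of the $k$ *anchors* $e_0$, $-e_0$ and $jP^5e_0$ for $1\le j\le k-2$;
- one *light point* $x_i=(-P^{-4}b_i,\;P^3a_i)$ for each $i\in I$.

Let $\mathcal C_T$ be the partition with one cluster per anchor, in which the light points of $T$ join $e_0$ and all other light points join $-e_0$.

**Lemma A.1 (Embedding).** *Fix $k$ and $\lambda\in(0,1]$. Suppose that a nonempty set $T^*$ satisfies*
$$
f(T)-f(T^*)\ge\max\{1,\;\lambda\|a(T)-a(T^*)\|^2\}\qquad\text{for all }T\ne T^*. \tag{4}
$$
*As $P\to\infty$, the benchmark $\mathcal C_{T^*}$ has $\kappa\le1+1/\lambda+o(1)$. For large $P$, it satisfies the last two conditions in (3), and $\mathcal C_\emptyset$ with its centroids has gap $n^{-1/2}$.*

*Proof.* Let $\theta^T$ be the centroids of $\mathcal C_T$, and let $V(T)=\mathcal L_n(\mathcal C_T,\theta^T)$. Thus $\theta^*=\theta^{T^*}$ and $W=V(T^*)$. Unstarred norms of tuples are Euclidean.

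*Step 1: The partitions $\mathcal C_T$.* Put
$$
z_+=\sum_{i\in T}(x_i-e_0),\qquad z_-=\sum_{i\notin T}(x_i+e_0),\qquad V_0=\sum_{i\in I}\|x_i+e_0\|^2 .
$$
The first two clusters have sizes $n_\pm=N+O(P)$ and centroids $\pm e_0+z_\pm/n_\pm$. Moreover,
$$
V(T)=V_0+4P^{-4}b(T)-\|z_+\|^2/n_+-\|z_-\|^2/n_- .
$$
Since $\sum_ia_i=0$, we have $z_\pm=(O(P),\,\pm P^3a(T))$. Therefore, uniformly in $T$,
$$
V(T)=V_0+2P^{-4}\bigl(f(T)+O(1/P)\bigr),
$$
$$
N\|\theta^T-\theta^*\|^2=2P^{-4}\bigl(\|a(T)-a(T^*)\|^2+O(1/P)\bigr).
$$
The lower bound $1$ in (4) absorbs both error terms. For some $\lambda'=\lambda-o(1)$ and all $T$, we obtain
$$
V(T)-W\ge\lambda'N\|\theta^T-\theta^*\|^2. \tag{5}
$$

*Step 2: Scales.* We have $W\le V_0\le2P^8$, $\Gamma\ge N$ and $n=kN+|I|$. These give the last two conditions in (3).

Taking $T=\emptyset$ in (4) shows that $\|a(T^*)\|^2\ge1$. By Cauchy–Schwarz, $V_0\ge P^6\sum_i\|a_i\|^2\ge P^5$. Both $V_0-W$ and $V(\emptyset)-W$ are $O(P^{-2})$. Hence $V(\emptyset)/W-1=O(P^{-7})$, which is below $n^{-1/2}$.

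*Step 3: The condition number.* If $F_0(\theta)\ge P^9$, Lemma 2.1(b) gives $F(\theta)-W\ge(1-o(1))F_0(\theta)$.

Otherwise, by Lemma 2.1(c), each $\theta_j$ is within $P^{-1/2}$ of $\theta_j^*$ after relabeling. Every anchor then chooses its own prototype. The light points have norm $O(P^4)$, so each chooses one of the first two prototypes. The nearest-prototype partition is thus some $\mathcal C_T$. By (5),
$$
F(\theta)-W\ge\lambda'N\|\theta^T-\theta^*\|^2+N\|\theta-\theta^T\|^2\ge\frac{\lambda'}{1+\lambda'}N\|\theta-\theta^*\|^2 .
$$
Since $F_0(\theta)\le(N+P)\|\theta-\theta^*\|^2$, the bound on $\kappa$ follows. In particular, $W=\mathsf{OPT}_n$. ∎

### A.2. The multiscale construction

Fix a rational $\tau\in(0,1/4]$ and let $d\to\infty$. Set
$$
J=\lfloor(\log_2d)/100\rfloor,\qquad \mathcal Q=\{2^{J+1},2^{J+2},\dots,2^{2J}\},\qquad \bar q=2^{2J}\le d^{1/50}.
$$
Let $M$ be the least multiple of $\bar q^2$ that is at least $Jd$. Put
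$$
s=\lceil J^{-1/8}\sqrt M\rceil,\qquad r=\lceil J^{-1/8}\sqrt d\rceil,\qquad H=Jsr .
$$
These parameters fall under Assumption 3.5. Since $sr\sim J^{1/4}d$, they satisfy
$$
Jd\le M=o(H),\qquad \bar q\log M=o(r). \tag{6}
$$

For each $q\in\mathcal Q$, divide the row set $[M]$ into consecutive groups of size $q^2$. These groupings are nested. Identify each group with the affine plane $\mathbb F_q^2$. Such a plane has $q^2+q$ lines of $q$ points each. Each point lies on $q+1$ lines, and two distinct points share exactly one line.

Let $I_q$ be the set of lines in all planes of order $q$, so that $|I_q|\le2M$. Let $I=\bigcup_qI_q$. For a line $i$ in a plane $G_i$ of order $q_i$, define
$$
y_i=\mathbf 1_i-\mathbf 1_{G_i}/q_i\in\mathbb R^M,\qquad a_i=X^\top y_i/q_i,\qquad b_i=\tau H/q_i .
$$
Here $\mathbf 1_i$ is the indicator of the line. Note that $\|y_i\|_\infty\le1$, $\|y_i\|^2\le q_i$ and $\|y_i\|_1\le2q_i$.

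Summing over the lines of one plane $G$ of order $q$, and taking any $p\in G$, the incidence counts give
$$
\sum_iy_i=0,\qquad
\sum_{i\ni p}y_i=q\mathbf 1_{\{p\}}-\frac{\mathbf 1_G}q,\qquad
\sum_iy_iy_i^\top=q\operatorname{diag}(\mathbf 1_G)-\frac{\mathbf 1_G\mathbf 1_G^\top}q . \tag{7}
$$
The first identity implies $\sum_{i\in I}a_i=0$, as Lemma A.1 requires.

**Lemma A.2 (Conditioning of the planted instance).** *Let $X$ have a biclique planted on rows $S$ and columns $B$. Let $T^*$ be the set of lines that meet $S$. With probability tending to one, (4) holds with $\lambda=1-3\tau$, and $S$ is exactly the set of rows all of whose lines belong to $T^*$.*

*Proof.* The probability that some group of size $\bar q^2$ contains three rows of $S$ is $O(s^3\bar q^4/M^2)=o(1)$. Condition on $S$ and $B$, and assume that no group does. In each plane, a row outside $S$ then lies on at most two lines that meet $S$. This proves the last assertion.

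Write $X=\mathbf 1_S\mathbf 1_B^\top+Z$. The entries of $Z$ vanish on $S\times B$ and are independent uniform signs elsewhere. For $U\subseteq I$, put
$$
c(U)=\sum_{i\in U}y_i/q_i,\qquad \mu(U)=\sum_{i\in U}1/q_i .
$$
Then
$$
a(U)=\langle c(U),\mathbf 1_S\rangle\mathbf 1_B+Z^\top c(U). \tag{8}
$$
The third identity in (7) shows that
$$
\|c(U)\|^2\le\mu(U)\qquad\text{for }U\subseteq I_q. \tag{9}
$$
All asymptotic estimates below are uniform over lines and sets of lines.

*Step 1: Noise.* We claim that, with probability tending to one,
$$
\|Z^\top c(U)\|^2\le O(M)\,\mu(U)=o(H)\,\mu(U)\qquad\text{for all }U\subseteq I. \tag{10}
$$

For fixed $y\ne0$, the coordinates of $Z^\top y$ are independent and sub-Gaussian with variance proxy $\|y\|^2$. Hence $\mathbb E\exp\bigl(\|Z^\top y\|^2/(4\|y\|^2)\bigr)\le2^{d/2}$, and
$$
\Pr\bigl(\|Z^\top y\|^2>4\|y\|^2(d+x)\bigr)\le e^{-d/2-x}.
$$
The number of $j$-element subsets of $I_q$ is at most $(2eM/j)^j\le\exp\bigl(4M\sqrt{j/(2M)}\bigr)$. Apply (9) and take a union bound. Outside an event of probability $2MJe^{-d/2}$, every $q$ and every $U_q\subseteq I_q$ satisfy
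$$
\|Z^\top c(U_q)\|\le2\sqrt{d\,\mu(U_q)}+4\sqrt{M\mu(U_q)}\Bigl(\frac{|U_q|}{2M}\Bigr)^{1/4}. \tag{11}
$$

Given a nonempty $U$, sum (11) over $U_q=U\cap I_q$, and write $\mu=\mu(U)$. By Cauchy–Schwarz, the first terms sum to at most $2\sqrt{Jd\mu}\le2\sqrt{M\mu}$.

For the second terms, put $\omega_q=q\mu/(2M)$. We have $\mu(U_q)\le\mu$ and $|U_q|\le q\mu$. We also have $\mu(U_q)\le2M/q$ and $|U_q|\le2M$. These two pairs of bounds give
$$
\sqrt{\mu(U_q)}\Bigl(\frac{|U_q|}{2M}\Bigr)^{1/4}\le\sqrt\mu\,\min\{\omega_q^{1/4},\,\omega_q^{-1/2}\}.
$$
The number $\omega_q$ doubles from one order to the next. The minima therefore sum to at most an absolute constant, independently of $J$. This proves (10).

*Step 2: Signal.* Let $\nu_i=|i\cap S|\in\{0,1,2\}$, and put
$$
h_i=\langle y_i,\mathbf 1_S\rangle=\nu_i-|S\cap G_i|/q_i=\nu_i+O(2^{-J}).
$$
Counting incidences gives
$$
\sum_{i\in I}\frac{\nu_i}{q_i}=\sum_{i\in I}\frac{|S\cap G_i|}{q_i^2}=s\sum_{q\in\mathcal Q}\Bigl(1+\frac1q\Bigr)=(1+o(1))Js. \tag{12}
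$$

For $U^-\subseteq T^*$, put $w(U^-)=\sum_{i\in U^-}\nu_i/q_i$, which is at least $\mu(U^-)$. Then
$$
0\le\langle c(U^-),\mathbf 1_S\rangle\le w(U^-)\le(1+o(1))Js .
$$
For $U^+\subseteq I\setminus T^*$, all $\nu_i$ vanish, so
$$
|\langle c(U^+),\mathbf 1_S\rangle|\le\min\{2^{-J}\mu(U^+),\;2Js\}.
$$
Substituting these bounds and (10) into (8), and using $H=Jsr$, we get
$$
\|a(U^-)\|^2\le(1+o(1))H\,w(U^-),\qquad \|a(U^+)\|^2\le o(H)\,\mu(U^+). \tag{13}
$$

*Step 3: Individual margins.* Let $c^*=c(T^*)$ and $v^*=a(T^*)$. We claim that, with probability tending to one,
$$
q_i\langle a_i,v^*\rangle=(\nu_i+o(1))H\qquad\text{for all }i\in I. \tag{14}
$$
By (12), $\alpha:=\langle c^*,\mathbf 1_S\rangle=(1+o(1))Js$. By (8), the left side of (14) equals
$$
h_i\alpha r+h_i\langle\mathbf 1_B,Z^\top c^*\rangle+\alpha\,y_i^\top Z\mathbf 1_B+y_i^\top ZZ^\top c^* .
$$

The first term is $(\nu_i+o(1))H$. The second is $o(H)$ by Cauchy–Schwarz and (10), because $\mu(T^*)\le2Js$. For the third, Hoeffding's inequality and a union bound give $\max_i|y_i^\top Z\mathbf 1_B|=O(\sqrt{\bar qr\log M})$. This is $o(r)$ by (6), so the third term is $o(H)$.

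For the fourth term, we first bound its mean. By (7), a plane $G$ of order $q$ contributes
$$
\sum_{p\in S\cap G}\bigl(\mathbf 1_{\{p\}}-\mathbf 1_G/q^2\bigr)
$$
to $c^*$, with one correction. If $G$ contains two planted rows, their common line $\ell$ has been counted twice, and $y_\ell/q$ must be subtracted. Each of these vectors has $\ell_1$ norm at most $2$. So $c^*$ has $\ell_1$ norm at most $6J$ on any group of size $\bar q^2$. Since $y_i$ is supported in one such group,
$$
|\mathbb E\,y_i^\top ZZ^\top c^*|\le d\sum_p|y_{ip}c_p^*|\le6Jd=o(H).
$$

The fourth term is a sum over the $d$ independent columns of $Z$. Each summand is a product of two sub-Gaussian variables, so its sub-exponential norm is $O(\|y_i\|\|c^*\|)$. By (9) and the triangle inequality, $\|c^*\|\le J\sqrt{2s}$. Bernstein's inequality [21, Lemma 2.7.7 and Theorem 2.8.1] and a union bound over $I$ bound all deviations from the mean by
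$$
O\bigl(J\sqrt{\bar qsd\log M}\bigr)=O\Bigl(H\sqrt{\frac{\bar q\log M}{r}}\sqrt{\frac d{sr}}\Bigr)=o(H).
$$
This proves (14).

*Step 4: Quadratic growth.* Given $T\ne T^*$, put $U^+=T\setminus T^*$, $U^-=T^*\setminus T$ and $z=a(T)-a(T^*)$. Expanding the square gives $f(T)-f(T^*)=2E-\|z\|^2$, where
$$
E=\sum_{i\in U^+}\bigl(b_i-\langle a_i,v^*\rangle\bigr)+\sum_{i\in U^-}\bigl(\langle a_i,v^*\rangle-b_i\bigr).
$$
By (14),
$$
E\ge(\tau-o(1))H\,\mu(U^+)+(1-\tau-o(1))H\,w(U^-).
$$
Combining this with (13) yields
$$
\|z\|\le\|a(U^-)\|+\|a(U^+)\|\le\bigl((1-\tau)^{-1/2}+o(1)\bigr)\sqrt E .
$$
For large $d$, it follows that $2E-\|z\|^2\ge(1-3\tau)\|z\|^2$. Since $\tau\le1/4$ and $U^+\cup U^-$ is nonempty, we also have
$$
2E-\|z\|^2\ge E/2\ge\tau H/(4\bar q)\ge1 .
$$
These are the two bounds in (4). ∎

### A.3. Proof of Theorem 3.6

Suppose such an algorithm exists. Choose a rational $\tau\in(0,1/4]$ with $1+1/(1-3\tau)<\kappa_0$. Given $X$, construct $(a_i,b_i)$ as in Section A.2, and then the clustering instance of Section A.1. The integer $P$ can be taken polynomial in $d$. The whole construction, including the starting solution $\mathcal C_\emptyset$, therefore takes polynomial time.

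Run the algorithm $d$ times independently, stopping each run at its polynomial time bound. For each output, let $T$ be the set of light points clustered with the first copy of $e_0$. Let $\hat S$ be the set of rows all of whose lines lie in $T$. Declare that a biclique is present if, in some run, $|\hat S|=s$ and at least $r$ columns of $X$ equal $+1$ on all of $\hat S$.

Under the alternative, Lemmas A.1 and A.2 apply with probability tending to one. The instance then satisfies (3), the start has gap $n^{-1/2}$, and the unique optimal partition is $\mathcal C_{T^*}$. Some run finds it with probability at least $1-3^{-d}$, and that run gives $\hat S=S$.

Under the null hypothesis, acceptance requires an all-ones $s\times r$ submatrix. One exists with probability at most $M^sd^r2^{-sr}=o(1)$. Both error probabilities tend to zero, contradicting Assumption 3.5. ∎

## Appendix B. Proofs for Section 4 (random data)

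We prove Proposition 4.2. All implicit constants depend only on $(k,c,\Delta)$, and $\sigma_0$ is chosen sufficiently small in terms of them. Write $|u|=\max_j\|u_j\|$.

*Step 1: Localization.* With probability tending to one, each component contributes at least $cn/2$ points, and the total squared distance of the points from their own $\theta_j^0$ is at most $2\sigma_0^2n$. We work on this event. By Minkowski's inequality, every tuple $\theta$ satisfies
$$
\sqrt{cn/2}\,\min_l\|\theta_j^0-\theta_l\|\le\sqrt{F(\theta)}+\sigma_0\sqrt{2n}\qquad\text{for all }j. \tag{15}
$$

Let $(\mathcal C^*,\theta^*)$ be optimal. Then $W\le2\sigma_0^2n$, so (15) gives $|\theta^*-\theta^0|\le\Delta/8$ after relabeling. Points within $\Delta/8$ of $\theta_j^0$ belong to $C_j^*$. Markov's inequality then gives $n_j\ge cn/4$, and hence $\Gamma=\Omega(n)$.

Call $\theta$ *bad* if $F(\theta)-W<\frac23F_0(\theta)$. If no tuple is bad, then $\kappa\le3/2$. By Lemma 2.1(b), a bad tuple has $F_0(\theta)\le36W<\Gamma/4$. It can therefore be written as $\theta^*+u$ with $F_0(\theta)=\|u\|_*^2$ and $0<|u|=O(\sigma_0)$.

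*Step 2: A bad tuple forces many small margins.* Suppose bad tuples exist, and let $t$ be the supremum of $|u|$ over them. Choose a bad tuple with $|u|\ge t/2$. Reassigning points to their nearest prototypes gains more than $\|u\|_*^2/3=\Omega(nt^2)$ over $\mathcal C^*$.

Each point gains $O(t)$, and it gains nothing unless $m_{\theta^*}(x_i)=O(t)$. So for some constant $c_1>0$, there is a set $A$ of $a=\lceil c_1nt\rceil$ indices with $m_{\theta^*}(x_i)=O(a/n)$. For large $n$, we have $a=O(\sigma_0n)$.

*Step 3: Removing these points.* Let $\theta^A$ be optimal for the sample without $A$, chosen in the unit ball by a fixed measurable rule. Then $F(\theta^A)\le W+4a=O(\sigma_0n)$. By (15), $\theta^A$ is within $\Delta/8$ of $\theta^0$ up to order. By Lemma 2.1(b) and (c), we may write $\theta^A=\theta^*+v$ with $F_0(\theta^A)=\|v\|_*^2$.

Outside $A$, the tuple $\theta^A$ is no worse than $\theta^*$. Thus $F(\theta^A)-W=O(a|v|)$. Either $|v|\le t$, or $\theta^A$ is not bad and $cn|v|^2/6=O(a|v|)$. In both cases $|v|=O(a/n)$. Since $m_\theta(x)$ is Lipschitz in $\theta$ on the unit ball, there is a constant $C_1$ such that
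$$
m_{\theta^A}(x_i)\le C_1a/n\le\Delta^2/4\qquad\text{for all }i\in A. \tag{16}
$$

*Step 4: Union bound.* For a fixed index set $A$, the tuple $\theta^A$ is independent of the points in $A$. The probability that it lies within $\Delta/8$ of $\theta^0$ and satisfies (16) is at most $(\zeta C_1a/n)^a$. Therefore
$$
\Pr(\kappa>3/2)\le o(1)+\sum_{a\ge1}\binom na\Bigl(\frac{\zeta C_1a}n\Bigr)^a\le o(1)+\sum_{a\ge1}(eC_1\zeta)^a .
$$
Take $C=2eC_1$. The last sum is at most $C\zeta$ when $C\zeta\le1$, and the claim is trivial otherwise. ∎
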